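\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\op}{\operatorname{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Strong Must a Random Feed-Forward Layer Be\\ to Stop Token Collapse?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the competition between self-attention and a feed-forward layer whose weights are random and shared across depth. In high dimension, a gated layer of amplitude $k$ keeps a long random prompt almost orthogonal at every depth once $\gamma k>\|V\|_{\op}$. This holds for all bounded key, query and value matrices, and $\gamma$ is an explicit constant of the activation. The constant is optimal for bilinear layers and for SwiGLU layers with a small gate scale. For these layers we also find a second exact threshold, above which no equiangular prompt collapses. For a bilinear layer and $V=vI$ the two thresholds are $k=\sqrt{3/2}\,v$ and $k=\sqrt6\,v$, and between them the prompt decides the outcome. Finally, for Gaussian value matrices we find the exact bias needed to bring all tokens to rest at one point. It does not depend on the attention block.
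\end{abstract}

\section{Introduction}
A transformer alternates self-attention with a token-wise feed-forward layer~\citep{vaswani}. If depth is treated as time and the feed-forward layer is removed, the tokens tend to collapse into one cluster~\citep{geshkovski}, and the feed-forward layer is often credited with resisting this collapse~\citep{dong}. Maranzatto, Akkoc and Ulukus~\citep{mau} asked how large the layer must be, compared with attention, to determine the long-time behavior. They showed that a layer designed for the purpose forces approximate consensus once its amplitude exceeds $\|V\|_{\op}$, and they found the two scales to be comparable in pretrained language models. Their theorem leaves open what a layer that nobody designed does on either side of this threshold.

We answer this question for a random layer whose weights are shared across depth, as in a looped transformer at initialization. The tokens $x_1,\dots,x_n\in\S^{d-1}$, $n\ge2$, obey
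\begin{equation}\label{RFSA}\tag{RFSA}
\dot x_i=\underbrace{\P_{x_i}\Big(V\sum_{j=1}^n\pi_{ij}x_j\Big)}_{\text{self-attention}}+\underbrace{\P_{x_i}\big(kF(x_i)+hx_0\big)}_{\text{feed-forward layer}},
\qquad F(x)=\frac1{\sqrt\ell}\sum_{r=1}^{\ell}w_r\,\sigma(a_rx).
\end{equation}
Here $\P_x=I-xx^\top$, and $\pi_{ij}=e^{\beta\ip{x_i}{Ax_j}}/Z_i$ are the softmax weights, with $\beta\ge0$. The vectors $w_r$ have law $N(0,I/d)$. Each $a_r$ is a standard Gaussian matrix with $d$ columns, and it has one row for an ordinary neuron or two rows for a gated neuron. The bias has size $h\geq0$ and a uniformly random direction $x_0$. These variables are independent of each other and of the prompt $(x_i(0))_i$. We normalize $\mathbb E\sigma(g)^2=1$ for a standard Gaussian $g$, so that $k$ is the amplitude of the layer at a typical point. We assume one of the following:
\begin{itemize}
\item $\sigma$ is Lipschitz and $\ell$ is proportional to $d$;
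\item $\sigma$ is $C^2$, its derivatives up to order two grow polynomially, and $\ell\ge d^{c}$ for a large enough $c=c(\sigma)$.
\end{itemize}
We let $d\to\infty$ with $n$ and the depth $T$ fixed. \emph{With high probability} means with probability tending to one in this limit. No constant in our theorems depends on $T$.

The activation enters through its kernel $f(c)=\mathbb E\,\sigma(g)\sigma(g')$, where $g,g'$ are jointly Gaussian, each standard, with $\mathbb E\,g'g^\top=cI$. The Hermite expansion of $\sigma$ gives $f(c)=\sum_{p\ge0}f_pc^p$ with $f_p\ge0$, $f(1)=1$ and $f'(1)<\infty$. We call $f$ \emph{centered} if $f_0=0$ and $f_1<1$. This covers $\tanh$ and the gated units SwiGLU and GEGLU~\citep{shazeer}. For centered $f$ we set
\[
\lambda_*=\Big(2\int_0^1f(c)\,dc\Big)^{1/2},\qquad \gamma=\lambda_*-\sqrt{f_1}>0 .
\]
A centered $f$ is \emph{nearly homogeneous} if $\|f-c^p\|_{C^1[0,1]}\le\epsilon_p$ for some integer $p\ge2$, where $\epsilon_p>0$ is the non-explicit constant of Proposition~\ref{prop:single}. One example is the bilinear unit $\sigma(g)=g_1g_2$, whose kernel is $c^2$. Another is the SwiGLU unit $\sigma(g)\propto\operatorname{SiLU}(sg_1)\,g_2$ for small $s>0$, since it tends to $g_1g_2$ in the Gaussian $H^1$ norm as $s\to0$.

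Two lines of work are closest to ours. The first resamples the weights at every layer~\citep{cowsik,agazzi,scardala}. In continuous depth the feed-forward term then becomes white noise and the tokens form a Markov process. Scardala et al.~\citep{scardala} prove in that setting that the sign of an explicit Lyapunov exponent decides local collapse. White noise has no finite amplitude to compare with $\|V\|_{\op}$, and with shared weights the overlaps depend on their whole past, so those methods do not apply here. The second line is the physics of a single particle in a fixed random field~\citep{scs,fournier}. There $\lambda_*$, the profile $C_*$ below and Lyapunov exponents are computed under a stationarity ansatz. In~\citep{fournier} the same ansatz locates the onset of magnetization under a rank-one coupling, an analogue of our first threshold. For deterministic feed-forward layers, \citep{alvarez} studies stationary states, and \citep{mudarisov} gives an anti-collapse bound that is conditional on the existence of invariant regions. We know of no earlier proof of an exact threshold between attention and a fixed random feed-forward layer. Our main result is the following.

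\begin{theorem}\label{thm:main}
Let $f$ be centered, $k>0$, $h=0$, and let the initial tokens be independent and uniform.
\begin{enumerate}
\item[(a)] Fix $\beta$, $M$ and $v<\gamma k$. There is a constant $B$ with the following property. For all $n$ and $T$, and all deterministic $A,V$ with $\|A\|_{\op},\|V\|_{\op}\le M$ and $\max_{\|x\|=1}\ip x{Vx}\le v$, with high probability
\[
|\ip{x_i(t)}{x_j(t)}|\le B/n\qquad\forall i\ne j,\ \forall t\le T .
\]
\item[(b)] Conversely, let $A=I$ and $V=vI$. For $i\neq j$ the overlap $\ip{x_i(t)}{x_j(t)}$ converges in probability to a number $q(t)$. If $f$ is nearly homogeneous and $v>\gamma k$, there is $c>0$ such that $\liminf_{t\to\infty}q(t)\ge c$ for all large $n$. For every centered $f$ the same holds when $v>(1-\sqrt{f_1})k$.
\end{enumerate}
\end{theorem}

Thus the scale $\|V\|_{\op}$ identified in~\citep{mau} also governs a random gated layer, with the opposite effect. Above the amplitude $\|V\|_{\op}/\gamma$, attention cannot even correlate the tokens.

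A different threshold decides whether tokens that start close together can finish collapsing. Let $C_*$ be the solution of
\[
C_*''=\lambda_*^2C_*-f(C_*),\qquad C_*(0)=1,\quad C_*'(0)=0 .
\]
By conservation of energy it is even, positive and exponentially decaying. Let $\omega_*^2$ be the top of the spectrum of $\partial_\tau^2+f'(C_*(\tau))$ on $L^2(\R)$. Testing with $C_*$ gives $\omega_*>\lambda_*$. The essential spectrum ends at $f_1<\lambda_*^2$, so $\omega_*^2$ is an eigenvalue. We put $\mu=\omega_*-\lambda_*$.

\begin{theorem}\label{thm:collapse}
Let $f$ be nearly homogeneous, $k>0$, $h=0$, $A=I$ and $V=vI$ with $v>0$. Suppose all initial overlaps tend to $q_0\in[0,1)$. Let $q(t)$ and $C(t,s)$ be the limits in probability of $\ip{x_1(t)}{x_2(t)}$ and $\ip{x_1(t)}{x_1(s)}$. There is $q_*<1$, independent of $n$ and $q_0$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\mu k<v$ and $q_0\ge q_*$, then $t^{-1}\log(1-q(t))\to2(\mu k-v)$ and $C(t+\tau,t)\to C_*(k\tau)$ as $t\to\infty$.
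\item[(b)] If $\mu k>v$, then $\limsup_{t\to\infty}q(t)\le q_*$ for every $q_0$.
\end{enumerate}
\end{theorem}

For $f=c^p$ the top eigenfunction is $C_*^{(p+1)/2}$, and direct computation gives
\[
\gamma=\sqrt{\frac2{p+1}},\qquad \mu=\frac{p-1}{\sqrt{2(p+1)}},\qquad C_*(\tau)=\operatorname{sech}^{2/(p-1)}(\mu\tau).
\]
For the bilinear layer the two thresholds are therefore $k=\sqrt{3/2}\,v$ and $k=\sqrt6\,v$. \emph{Between them, the same network keeps long random prompts almost orthogonal and collapses strongly correlated prompts.} In case (a) the cluster never comes to rest. Our last theorem gives the bias needed to stop it, for every activation.

\begin{theorem}\label{thm:steer}
Let $V=vI+bW$ with $v,b\ge0$, where $W$ has independent $N(0,1/d)$ entries and is independent of everything else. Take any prompt whose Gram matrix converges.
\begin{enumerate}
\item[(a)] Suppose $h^2\ge k^2(f'(1)-1)$ and $h^2+k^2f_0>0$. For each $\epsilon>0$ there is $t_0$ such that, for every $T$, the following holds with high probability for all $A$ and $\beta$ at once. All $x_i(t)$ with $t_0\le t\le T$ lie within $\epsilon$ of one point, and their overlaps with $x_0$ are within $\epsilon$ of $h/\sqrt{h^2+k^2+b^2}$.
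\item[(b)] Suppose $h^2<k^2(f'(1)-1)$. There is $\epsilon>0$ such that, for every $T$, with high probability no $A$ and $\beta$ keep all tokens within $\epsilon$ of one point throughout a unit subinterval of $[0,T]$.
\end{enumerate}
\end{theorem}

This threshold involves neither $v$ nor $b$. ReLU has $f'(1)=1$ and $f_0>0$, so a random ReLU layer of any positive amplitude produces consensus with no bias at all.

\section{A Tree-Space Perspective on the Feed-Forward Layer}
In high dimension $F$ acts like the feature map of the kernel $f$, with values in directions that the prompt does not use. We make this precise with a space of trees, in the spirit of the branching description of composed kernels~\citep{liang}.

Let $\mathcal T$ be the smallest set of symbols that contains the leaves $e_0,\dots,e_{n+1}$, and contains $W[\ft]$ and $F[\ft_1,\dots,\ft_p]$ ($p\ge0$) whenever it contains their arguments. The leaves and $F[\,]$ have height one. Any other symbol is one higher than its highest argument. Let $\cH=\ell^2(\mathcal T)$, and let $\Pi_j$ be the projection onto heights at most $j$, so that $\Pi_0=0$. Extend the brackets multilinearly, and for $\|x\|\le1$ define
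\[
Wx=W[x],\qquad F(x)=\sum_{p\ge0}\sqrt{f_p}\;F[\underbrace{x,\dots,x}_{p}].
\]
The maps $W$ and $Sx:=F[x]$ are linear isometries. The leaves, the range of $W$ and the range of $F$ are mutually orthogonal, and
\begin{equation}\label{eq:rules}
\ip{F(x)}{F(y)}=f(\ip xy),\qquad \Pi_{j+1}F(x)=F(\Pi_jx),\qquad\Pi_{j+1}W=W\Pi_j .
\end{equation}
Since $1-f(c)\le f'(1)(1-c)$, the map $F$ is $\sqrt{f'(1)}$-Lipschitz on the unit sphere.

A \emph{pattern} is any measurable path $\pi(t)$ of stochastic $n\times n$ matrices. For each pattern, \eqref{RFSA} with $V=vI+bW$ is well posed in $\cH$. We take $x_0=e_0$ and place the prompt in the span of the other leaves. Inequalities between vectors of $\cH$ are coordinatewise, and $\S_+$ denotes the set of nonnegative unit vectors. For $v,b\ge0$, induction on height shows that the dynamics preserves $(\S_+)^n$.

\begin{lemma}\label{lem:limit}
Suppose the Gram matrix of the prompt converges in probability to a fixed matrix. Let $V$ be deterministic with bounded norm, or let $V=vI+bW$. With high probability $F$ is bounded and Lipschitz on $\S^{d-1}$, with constants independent of $d$. The following hold in probability, uniformly over all patterns and all $t,s\le T$.
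\begin{enumerate}
\item[(i)] $\ip{F(x_i(t))}{F(x_j(s))}-f(\ip{x_i(t)}{x_j(s)})\to0$ and $\ip{F(x_i(t))}{x_j(0)}\to0$.
\item[(ii)] If $V=vI+bW$, the inner products among $x_0$, $x_i(t)$, $x_j(s)$ differ by $o(1)$ from those of the solution in $\cH$ with the same pattern and the limiting initial Gram matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=\mathbf w\Phi$, where $\mathbf w$ has columns $w_r$ and $\Phi(x)=\ell^{-1/2}(\sigma(a_rx))_r$. Let $\mathbf a$ be the stack of the $a_r$. If $\sigma$ is Lipschitz and $\ell$ is proportional to $d$, the first claim follows from the usual bounds on $\|\mathbf w\|_{\op}$ and $\|\mathbf a\|_{\op}$.

In the other case, let $g_1,\dots,g_\ell$ be independent standard Gaussian vectors in $\R^d$. The tensor $\ell^{-1}\sum_rg_r^{\otimes2l}$ deviates from its mean by $O(d^{2l}/\ell)$ in expected squared Euclidean norm. Hence $\sup_{\|x\|\le1}\ell^{-1}\sum_r\|a_rx\|^{2l}$ is bounded with high probability when $\ell\ge d^{2l+1}$. By H\"older's inequality, $\Phi$ and its first two derivatives are bounded on the unit ball. The set $\{D\Phi(x)\xi:\|x\|,\|\xi\|\le1\}$ is then a Lipschitz image of a product of two balls, so it has Gaussian width $O(\sqrt d)$ by the Sudakov--Fernique inequality. Chevet's inequality and Gaussian concentration~\citep{vershynin} now bound $\sup_x\|DF(x)\|_{\op}$. Since $F$ is bounded at one fixed point, it is bounded everywhere on the ball.

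Fix a step $\eta$ and a finite $\eta$-net of stochastic matrices. For each word of length $\lceil T/\eta\rceil$ in the net, run the Euler scheme for~\eqref{RFSA}, normalizing after each step. Given a pattern, choose the word nearest to its averages over the steps. By Gronwall's inequality the solution stays within $O(\eta)$ of the corresponding scheme, both in $\R^d$ and in $\cH$. It therefore suffices to prove (i) and (ii) for the Euler points, whose number does not depend on $d$.

We use Gaussian conditioning, as in~\citep{bolthausen}. The Euler points are computed by applying $\mathbf a$, $\mathbf w$ and $W$, and never their transposes, to vectors computed earlier. Orthonormalize the successive inputs of each matrix, adding an arbitrary orthogonal unit vector whenever an input lies in the span of the previous ones. Given the past, each matrix is still a fresh Gaussian matrix on the complement of its previous inputs. So the images of the orthonormal vectors are independent Gaussian vectors, independent of the prompt and $x_0$.

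For $\mathbf w$ and $W$, these images are asymptotically orthonormal and asymptotically orthogonal to the prompt and $x_0$. For $\mathbf a$, the uniform law of large numbers on a sphere of fixed dimension gives $\ip{\Phi(y)}{\Phi(y')}=f(\ip y{y'})+o(1)$ for all Euler points $y,y'$. This proves (i). It also shows that inner products in $\R^d$ follow the same rules as in $\cH$ up to $o(1)$, so (ii) follows by induction over the steps.
\end{proof}

\paragraph{Equiangular prompts.} When $k>0$ we may rescale time so that $k=1$, and we do so in Sections~\ref{sec:main} and~\ref{sec:collapse}. Let $A=I$, $V=vI$ and $h=0$. The softmax pattern is a Lipschitz function of the Gram matrix. By Lemma~\ref{lem:limit}(ii) and Gronwall's inequality, the inner products converge to those of the softmax dynamics in $\cH$ started from $x_i(0)=\sqrt{q_0}\,e_{n+1}+\sqrt{1-q_0}\,e_i$. Permuting $e_1,\dots,e_n$ permutes the tokens of this solution, so all overlaps at time $t$ equal one number $q(t)\in[0,1]$. With $m=n^{-1}\sum_ix_i$ we obtain
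\begin{equation}\label{eq:sym}
\dot x_i=v\big(\kappa x_i+(1-\kappa)m\big)+F(x_i)-\nu x_i,\qquad
\nu=\ip{x_1}{F(x_1)}+v\kappa+v(1-\kappa)\|m\|^2,
\end{equation}
where $\kappa=(e^\beta-e^{\beta q})/(e^\beta+(n-1)e^{\beta q})$. Note that $0\le\kappa\le\min\{e^\beta/n,\ \beta(1-q)\}$.

\section{Proof of Theorem~\ref{thm:main}.}\label{sec:main}

Normalization damps each token at a rate $\nu$. Because the weights are shared, a token aligns with its own feed-forward output, and this keeps $\nu$ large. We show that the resulting damping beats the growth of the mean token.

\medskip\noindent\textbf{A lower bound on the damping.}
The next lemma holds for every centered kernel and does not require the trajectory to become stationary. The device of taking geometric means in time is borrowed from principal eigenvalue estimates for parabolic equations~\citep{hutson}.

\begin{lemma}\label{lem:damping}
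Let $f$ be centered and $\sqrt{f_1}<r<\lambda_*$. There are $\delta,B>0$ with the following property. Let $x(t),\phi(t)$ be unit vectors in a Hilbert space, $0\le t\le T$, such that
\[
\ip{\phi(t)}{\phi(s)}=f(\ip{x(t)}{x(s)}),\qquad\phi(t)\perp x(0),\qquad\dot x=\phi+\alpha-\nu x,\qquad\|\alpha\|\le\delta .
\]
Then $\int_s^t\nu\ge r(t-s)-B$ for all $0\le s\le t\le T$.
\end{lemma}

\begin{proof}
Put $C(t,s)=\ip{x(t)}{x(s)}$, $Y(t,s)=\ip{\phi(t)}{x(s)}$ and $E(t,s)=e^{-\int_s^t\nu}$. For $\delta\le1$ the kernels $C,Y$ are uniformly Lipschitz, $|\nu|\le2$, and, up to errors of size $\delta$,
\begin{equation}\label{eq:CY}
\partial_tC=Y-\nu(t)C,\qquad\partial_sY=f(C)-\nu(s)Y,\qquad\nu(t)=Y(t,t).
\end{equation}

\emph{Step 1: exact nonnegative solutions.} Consider a sequence of exact solutions of~\eqref{eq:CY} on squares $[0,L]^2$ with $L\to\infty$, $C$ symmetric, $C(t,t)=1$ and $0\le C,Y\le1$. Suppose $L^{-1}\int_0^L\nu\to\bar\nu$. We claim that $\bar\nu\ge\lambda_*$.

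Integrating~\eqref{eq:CY} gives, for $\tau\geq 0$,
\begin{equation}\label{eq:wedge}
C(s+\tau,s)\ge E(s+\tau,s)+\int_0^\tau\!\!\int_0^sE(s+\tau,s+u)\,E(s,s-u')\,f\big(C(s+u,s-u')\big)\,du'du .
\end{equation}
In particular $e^{-\tau}\le C(s+\tau,s)\le1$. Along a subsequence, the geometric mean over $s$ of $C(s+\tau,s)$ converges locally uniformly to a function $c(\tau)\le1$. The limit is unchanged if the range of $s$ is shifted or shortened by a bounded amount. The geometric mean of $E(s+\tau,s)$ tends to $e^{-\bar\nu\tau}$.

The geometric mean is multiplicative, and it is superadditive by H\"older's inequality. Since all $f_p\ge0$, we can apply it to~\eqref{eq:wedge} term by term, first with $u'$ restricted to a bounded range. This yields
\[
c(\tau)\ge e^{-\bar\nu\tau}+\int_0^\tau\!\!\int_0^\infty e^{-\bar\nu(\tau-u+u')}f(c(u+u'))\,du'du .
\]
The right side is monotone in $c$. Iterating it from zero produces a fixed point $c_0$ with $0<c_0\le1$. Differentiating gives $c_0''=\bar\nu^2c_0-f(c_0)$ on $[0,\infty)$, with $c_0(0)=1$. Since $f_0=0$, we have $2\int_0^yf\le\lambda_*^2y^2$ on $[0,1]$. Conservation of energy then gives
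\[
(c_0')^2\ge\bar\nu^2(c_0^2-1)+2\int_{c_0}^1f\ge(\lambda_*^2-\bar\nu^2)(1-c_0^2).
\]
Suppose $\bar\nu<\lambda_*$. Then $c_0'(0)\le0$ and $c_0''(0)<0$, so $c_0$ starts to decrease. By the last inequality it reaches zero in finite time, a contradiction. This proves the claim.

The claim and the Arzel\`a--Ascoli theorem give $L$ and $\epsilon>0$ such that, for every interval $J\subset[0,T]$ of length $L$,
\begin{equation}\label{eq:window}
\delta\le\epsilon\ \text{ and }\ C,Y\ge-\epsilon\ \text{ on }J^2\qquad\Longrightarrow\qquad\int_J\nu\ge rL .
\end{equation}
We may assume that $f_1+\epsilon<r^2$.

\emph{Step 2: the kernels stay almost nonnegative.} Suppose $E(t,s)\le e^{3L+1-r(t-s)}$ for $s\le t\le T'$, as is true for small $T'$. Then
\[
x(t)=E(t,0)x(0)+\int_0^tE(t,u)\phi(u)\,du+O(\delta),
\]
with a constant independent of $T'$. Let $\cI g(t,s)=\int_0^t\int_0^sE(t,u)E(s,u')g(u,u')\,du'du$. Since $\phi\perp x(0)$,
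\[
C\ge\cI f(C)-O(\delta),\qquad Y(t,s)\ge\int_0^sE(s,u)f(C(t,u))\,du-O(\delta).
\]
On any square $[0,T'']^2$ where $C\ge-\epsilon$, we have $f(C)\ge-(f_1+\epsilon)C^-$, so $C^-\le(f_1+\epsilon)\cI C^-+O(\delta)$. The identity $E(t,u)E(u,s)=E(t,s)$ gives $\cI^j1\le e^{6L+2}r^{-2j}$. Summing the geometric series shows that $C^-=O(\delta)$.

For small $\delta$, continuity in $T''$ extends this bound to $[0,T']^2$, and then $Y\ge-O(\delta)$ as well. By~\eqref{eq:window}, $\int_s^t\nu\ge r(t-s)-3L$ on $[0,T']$. This is strictly better than what we assumed, so by continuity in $T'$ it holds on $[0,T]$.
\end{proof}

\noindent\textbf{Separation for all attention matrices.}
We prove part (a). Write $\alpha_i=V\sum_j\pi_{ij}x_j$, $\phi_i=F(x_i)$ and $\nu_i=\ip{x_i}{\alpha_i+\phi_i}$. Condition on feed-forward weights that satisfy the bounds of Lemma~\ref{lem:limit}. At each time $t\le T$, the numbers $\ip{x_i}{x_j}$, $\pi_{ij}$ and $\nu_i$ are Lipschitz functions of the prompt, with constants independent of $d$. By the Poincar\'e inequality on the sphere their variances are $O(1/d)$. Their means are invariant under permutations of the tokens. They are also uniformly Lipschitz in $t$, so they are permutation invariant up to $o(1)$, uniformly on $[0,T]$.

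Choose events of probability tending to one on which these errors, the errors in Lemma~\ref{lem:limit}(i), and the initial overlaps all tend to zero. For any sequence of outcomes in these events, the Gram kernel of $(x_i,\phi_i,\alpha_i)_i$ converges uniformly along a subsequence. The limit is positive semidefinite, so it is the Gram kernel of curves in a Hilbert space. It suffices to bound the overlaps of these curves. They satisfy
\[
\dot x_i=\phi_i+\alpha_i-\nu x_i,\qquad\ip{x_i}{x_j}=q\ \ (i\ne j),\qquad q(0)=0,\qquad\pi_{ij}=\kappa\mathbf 1_{i=j}+\tfrac{1-\kappa}n,
\]
with $|\kappa|\le e^{2\beta M}/n$. The relations in Lemma~\ref{lem:limit}(i) hold exactly.

Let $m,\bar\phi,\bar\alpha$ be the averages over $i$. The matrix $\pi$ is doubly stochastic, so $\ip m{\bar\alpha}\le v\|m\|^2$. Also $\|\alpha_i\|\le M(\|m\|+2|\kappa|)$. We have $\|m\|^2=\frac1n+\frac{n-1}nq$, and hence $|q|\le2\|m\|^2+2/n$. Since $f(q)\le f_1q+q^2$,
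\[
\|\bar\phi\|^2=\tfrac1n+\tfrac{n-1}nf(q)\le\tfrac1n+f_1\|m\|^2+q^2 .
\]
Combining these bounds,
\begin{equation}\label{eq:mean}
\frac d{dt}\|m\|\le\big(v+\sqrt{f_1}+2\|m\|-\nu\big)\|m\|+3n^{-1/2}.
\end{equation}

Because $v<\gamma$, we can choose $r<\lambda_*$ and $\epsilon>0$ with $\max\{v,0\}+\sqrt{f_1}+2\epsilon<r$. Take $\delta$ from Lemma~\ref{lem:damping} and decrease $\epsilon$ so that $2M\epsilon\le\delta$. For large $n$ the lemma applies to $x_1$ as long as $\|m\|\le\epsilon$. During that time~\eqref{eq:mean} gives $\|m\|\le B_1n^{-1/2}$, with $B_1$ independent of $n$ and $T$. For large $n$ this is less than $\epsilon$, so the bound holds up to time $T$. Thus $|q|\le(2B_1^2+2)/n$. Enlarging $B$ covers the remaining values of $n$ and proves (a).

\medskip\noindent\textbf{The motion of a single token.}
For the converse we need to know that $\lambda_*$ is attained. A \emph{free orbit} is a solution of $\dot x=F(x)-\lambda x$, with $\lambda=\ip x{F(x)}$, started in $\S_+$. Its limiting profile is the one predicted in~\citep{scs,fournier}. We prove convergence in the uniform form that we need.

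\begin{proposition}\label{prop:single}
For each $p\ge2$ there is $\epsilon_p>0$ such that the following holds for centered $f$ with $\|f-c^p\|_{C^1[0,1]}\le\epsilon_p$. Uniformly over free orbits, $\lambda(t)\to\lambda_*$ and $\ip{x(t)}{x(s)}-C_*(t-s)\to0$ as $t,s\to\infty$.
\end{proposition}

\begin{proof}
The constants $B,c>0$ in this proof depend only on $p$. We have $0\le\lambda\le1$ and $\|\dot x\|\le1$, and $\lambda$ is uniformly Lipschitz. For $t\ge1$ and small $\epsilon_p$, variation of constants and positivity give
\[
\lambda(t)\ge\int_0^1e^{-u}f(1-u^2/2)\,du\ge\lambda_-:=2^{-p-2}.
\]
After discarding one unit of time we may assume $\lambda\ge\lambda_-$ throughout. Put $\Lambda(t)=\int_0^t\lambda$.

\emph{Step 1: decay of correlations.} Let $u=\Pi_jx$ and $y=x-u$. Define linear maps
\[
R_t\xi=\sqrt{f_1}\,S\xi+\sum_{l\ge2}\sqrt{f_l}\,F[\xi,u(t),\dots,u(t)],\qquad
R'_t\xi=R_t\xi+\sum_{l\ge2}\sqrt{f_l}\,F[u(t),\dots,u(t),\xi],
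\]
where the $l$th bracket has $l$ arguments. By~\eqref{eq:rules} and positivity,
\[
\dot u+\lambda u\le F(u)=R_tu,\qquad\dot y+\lambda y\ge F(x)-F(u)\ge R_t'y .
\]
Set $g(t,s)=\sum_{l\ge2}f_l\ip{u(t)}{u(s)}^{l-1}\in[0,1]$. For $\xi,\zeta\ge0$,
\[
\ip{R_t\xi}{R_s\zeta}=(f_1+g)\ip\xi\zeta,\qquad\ip{R'_t\xi}{R'_s\zeta}\ge(f_1+2g)\ip\xi\zeta .
\]
Define $b_N(z)\geq0$ by
\[
b_N(z)^2=e^{-2\Lambda(T)}\iint\prod_{i=1}^N\big(f_1+z\,g(t_i,s_i)\big)\,dt\,ds,
\]
where both integrals run over increasing $N$-tuples in $[0,T]$. Iterating the two differential inequalities gives
\[
\|u(T)\|\le\sum_{N\geq0}b_N(1),\qquad b_N(2)\,\|y(0)\|\le\|y(T)\|\le1\quad\text{for each }N.
\]

Let $z_0=\lambda_-^2/32$ and assume $\epsilon_p\le z_0$, so that $f_1\le z_0$. Then
\[
b_N(z_0)\le e^{-\lambda_-T}(\lambda_-T/4)^N/N!\le2^{-N}e^{-\lambda_-T/2}.
\]
The polynomial $b_N(z)^2$ has nonnegative coefficients. H\"older's inequality therefore gives $b_N(1)\le b_N(2)^{1-\vartheta}b_N(z_0)^\vartheta$, where $2^{1-\vartheta}z_0^\vartheta=1$. With $c=\vartheta\lambda_-/4$ we obtain
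\[
\|\Pi_jx(T)\|\,\|x(0)-\Pi_jx(0)\|\le Be^{-2cT}\qquad\text{for all }j\text{ and }T .
\]

Given $T$, take the largest $j$ with $\|x(0)-\Pi_jx(0)\|\ge e^{-cT}$. Then $\|\Pi_jx(t)\|\le Be^{cT-2ct}$ for all $t$. Since $\frac d{dt}\|\Pi_{j+1}x\|\le-\lambda_-\|\Pi_{j+1}x\|+\|\Pi_jx\|$, it follows that $\|\Pi_{j+1}x(T)\|\le Be^{-cT}$. Hence
\[
\ip{x(T)}{x(0)}\le\|\Pi_{j+1}x(T)\|+\|x(0)-\Pi_{j+1}x(0)\|\le Be^{-cT}.
\]
The same bound holds from any starting time.

\emph{Step 2: limits and a change of variables.} Shift a sequence of free orbits by times tending to infinity. A subsequence of the kernels $\ip{x(t)}{x(s)}$ and of the functions $\lambda$ converges locally uniformly. The limit $(C,\lambda)$ satisfies $C(t,t)=1$, $0\le C\le\min\{1,Be^{-c|t-s|}\}$ and
\[
C(t,s)=\int_{-\infty}^t\int_{-\infty}^se^{\Lambda(t')-\Lambda(t)+\Lambda(s')-\Lambda(s)}f(C(t',s'))\,ds'dt' .
\]
It suffices to show that $\lambda$ is constant and $C$ depends only on $t-s$. In that case $C''=\lambda^2C-f(C)$, and conservation of energy between $0$ and $\infty$ gives $\lambda=\lambda_*$ and $C=C_*$. Uniform convergence then follows from compactness and Step 1.

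Let $\lambda_p=\sqrt{2/(p+1)}$ and define $\rho$ by
\[
\rho(t)^{p-1}=(p-1)\lambda_p\int_t^\infty e^{-(p-1)(\Lambda(s)-\Lambda(t))}ds\in[\lambda_p,\lambda_p/\lambda_-].
\]
Then $\lambda=\dot\rho/\rho+\lambda_p\rho^{1-p}$. Let $U=\rho(t)\rho(s)C(t,s)$, viewed as a function of the new time $\int\rho^{1-p}dt$, which we again call $t$. The integral equation becomes
\begin{equation}\label{eq:U}
U=\cI_p\big[\varrho^pf(U/\varrho)\big],\qquad\varrho(t,s)=\sqrt{U(t,t)U(s,s)},
\end{equation}
where $\cI_p$ is convolution with $e^{-\lambda_p(t+s)}\mathbf 1_{t,s\ge0}$. The function $U$ is symmetric and $B$-Lipschitz, and, for some $c<\lambda_p$,
\begin{equation}\label{eq:bounds}
B^{-1}\le\varrho\le B,\qquad0\le U\le\min\{\varrho,\ Be^{-c|t-s|}\}.
\end{equation}
We show that every such solution depends only on $t-s$. Then $\rho$ and $\lambda$ are constant, as required.

\emph{Step 3: the kernel $c^p$.} Here $U=\cI_p[U^p]$. The operator $\cI_p$ gains one derivative and preserves the decay $e^{-c|t-s|}$. So $U$ is smooth, and each of its derivatives has this decay. In the variables $\theta=(t+s)/2$ and $\tau=t-s$,
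\[
\tfrac14U_{\theta\theta}+\lambda_pU_\theta-U_{\tau\tau}+\lambda_p^2U=U^p .
\]
We use the energy of this damped wave equation, as is done for blow-up in semilinear wave equations~\citep{antonini}:
\[
\mathcal E(\theta)=\int\Big(\frac{U_\theta^2}8+\frac{U_\tau^2}2+\frac{\lambda_p^2U^2}2-\frac{U^{p+1}}{p+1}\Big)d\tau,\qquad\mathcal E'=-\lambda_p\int U_\theta^2\,d\tau .
\]
The energy is bounded, so $\iint U_\theta^2<\infty$. Every limit of translates of $U$ as $\theta\to\pm\infty$ is therefore an even, decaying, nonnegative, nonzero solution of $U''=\lambda_p^2U-U^p$. There is exactly one such solution, which we call $C_p$. Hence $\mathcal E(-\infty)=\mathcal E(+\infty)$, so $U_\theta=0$ and $U=C_p(t-s)$.

\emph{Step 4: nearby kernels.} Suppose that no $\epsilon_p$ works. Then there are kernels $f\to c^p$ in $C^1$, and solutions $U$ as in Step 2, for which $U_\theta=(\partial_t+\partial_s)U$ is not identically zero. By Step 3, compactness of translates and~\eqref{eq:bounds}, $U\to C_p(t-s)$ uniformly. Differentiating~\eqref{eq:U} gives, with $C=U/\varrho$,
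\[
U_\theta=\cI_p\Big[\varrho^{p-1}f'(C)\,U_\theta+\varrho^{p-1}\big(pf(C)-Cf'(C)\big)\varrho_\theta\Big].
\]
Here $|\varrho_\theta|\le B\sup|U_\theta|$, and $pf(C)-Cf'(C)\to0$ uniformly. So the functions $w=U_\theta/\sup|U_\theta|$ are uniformly Lipschitz and satisfy $w=\cI_p[pC_p^{p-1}w]+o(1)$ uniformly. In particular $|w|\le Be^{-c|t-s|}+o(1)$.

After translating along the diagonal we obtain a symmetric limit $w\ne0$ with $w=\cI_p[pC_p^{p-1}w]$. Repeat Step 3 for $w$, with $\frac p2C_p^{p-1}w^2$ as the last term of the energy. The limits at $\theta=\pm\infty$ are even decaying solutions of $w''=(\lambda_p^2-pC_p^{p-1})w$. A decaying solution has zero Wronskian with the odd solution $C_p'$, so these limits vanish. Thus the energy is constant, $w_\theta=0$, and $w=0$. This contradiction completes the proof.
\end{proof}

\noindent\textbf{Correlation below the threshold.}
We prove part (b), working with~\eqref{eq:sym} and $q_0=0$. Let $\bar\lambda=\lambda_*$ if $f$ is nearly homogeneous and $\bar\lambda=1$ otherwise. The hypothesis implies $v+\sqrt{f_1}>\bar\lambda$. The mean obeys
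\[
\dot m=(v-\nu)m+\bar F,\qquad\bar F=\frac1n\sum_iF(x_i)\ge\sqrt{f_1}\,Sm .
\]
Iterating this inequality and keeping only the largest term gives
\begin{equation}\label{eq:growm}
\|m(t+T)\|\ge\|m(t)\|\;e^{\int_t^{t+T}(v-\nu)}\max_{j\geq0}\frac{(\sqrt{f_1}T)^j}{j!},
\end{equation}
and the maximum equals $e^{\sqrt{f_1}T-o(T)}$. Also $\|\bar F\|\le\|m\|$, because $f(q)\le q$ on $[0,1]$. So $\log\|m\|$ is Lipschitz, with a constant $B$ independent of $n$.

Fix a large $T$ and suppose $\|m(t)\|\le\delta$. Then $1/n\le\delta^2$, so both $\kappa$ and $\|m\|$ are $O_T(\delta)$ on $[t,t+T]$. By Gronwall's inequality $x_1$ stays within $O_T(\delta)$ of a free orbit on this interval. Proposition~\ref{prop:single}, or the trivial bound $\lambda\le1$, gives $\int_t^{t+T}\nu\le\bar\lambda T+o(T)+O_T(\delta)$.

By~\eqref{eq:growm} we can choose $T$ and then $\delta$, independently of $n$, so that $\|m(t)\|\le\delta$ implies $\|m(t+T)\|\ge2\|m(t)\|$. Since $m(0)\ne0$, it follows that $\liminf_{t\to\infty}\|m(t)\|\ge\delta e^{-2BT}$. Finally $q\ge\|m\|^2-1/n$. \hfill\qed

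\begin{remark}\label{rem:heads}
Part (a) extends to a fixed number of heads. In the limit each head has a doubly stochastic pattern, so the mean token sees only the sum of the value matrices. The hypothesis on $\ip x{Vx}$ is then imposed on that sum, and the proof is otherwise unchanged.
\end{remark}

\begin{remark}
For $A=I$ and $V=vI+bW$ with $v,b\ge0$, the mean has the additional input $bWm$, which is orthogonal to $\bar F$. The map $bW+\sqrt{f_1}S$ is $\sqrt{b^2+f_1}$ times an isometry, so~\eqref{eq:mean} and~\eqref{eq:growm} hold with $b^2+f_1$ in place of $f_1$. Restoring $k$, the tokens stay almost orthogonal if $v+\sqrt{b^2+k^2f_1}<k\lambda_*$. For nearly homogeneous $f$ this boundary is sharp.
\end{remark}

\section{Proof of Theorem~\ref{thm:collapse}.}\label{sec:collapse}

The threshold balances the contraction rate $v$ of attention against the expansion rate $\mu$ of the layer, as in the master stability criterion~\citep{pecora}. The Schr\"odinger eigenvalue that gives $\mu$ goes back to~\citep{scs}. We need to control this rate on long windows, whatever the earlier history of the tokens.

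\medskip\noindent\textbf{Growth on a window.}
\begin{lemma}\label{lem:growth}
For every $\eta>0$ there are $\epsilon,B>0$ with the following property. Let $\zeta:[0,L]\to\cH$ be $C^1$ with $\|\zeta(0)\|=1$, and let $K(t,s)=\ip{\zeta(t)}{\zeta(s)}$. Suppose $K$ is nondecreasing in each variable and $\partial_t\partial_sK=\cV K$, where $\cV\ge0$ and $|\cV(t,s)-f'(C_*(t-s))|\le\epsilon$. Then
\[
\big|\log\|\zeta(L)\|-\omega_*L\big|\le\eta L+B .
\]
\end{lemma}

\begin{proof}
We have
\[
K(t,s)=K(t,0)+K(0,s)-1+\int_0^t\!\!\int_0^s\cV K .
\]
Since $\cV\ge0$, this Volterra equation has a comparison principle. We compare $K$ with functions $\Psi=e^{\omega(t+s)}\psi(t-s)$, for which $\partial_t\partial_s\Psi=e^{\omega(t+s)}(\omega^2\psi-\psi'')$.

For the lower bound take $\epsilon$ small, and choose a continuous, compactly supported $\cV_0$ with $0\le\cV_0\le(f'(C_*)-\epsilon)_+$. By the variational principle we can arrange that $\partial_\tau^2+\cV_0$ has top eigenvalue $\omega^2$ with $\omega>\max\{\omega_*-\eta,0\}$. Its positive eigenfunction $\psi$ is a multiple of $e^{-\omega|\tau|}$ near each end of the line, so we can scale it to satisfy $\psi\le\frac12e^{-\omega|\tau|}$. Then $\Psi\le1+\int_0^t\int_0^s\cV\Psi$, while $K(t,0)+K(0,s)-1\ge1$. Hence $K(L,L)\ge\psi(0)e^{2\omega L}$.

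For the upper bound take $\omega=\omega_*+\eta$. Let $\psi$ be the positive top eigenfunction of $\partial_\tau^2+f'(C_*)$ plus a small positive constant. Since $f'(C_*)\to f_1<\omega^2$ at infinity, after decreasing $\epsilon$ we have $\omega^2\psi-\psi''\ge(f'(C_*)+2\epsilon)\psi$ on $\R$. Integrating $\partial_t\partial_s\Psi$ from $-\infty$ gives
\[
\Psi\ge ce^{\omega(t+s)}+\int_0^t\!\!\int_0^s\cV\Psi,
\]
with $c>0$ independent of $L$. Let $D=\max_te^{-\omega t}\|\zeta(t)\|$. By the Cauchy--Schwarz inequality, $K(t,0)+K(0,s)\le2De^{\omega(t+s)}$. Comparison gives $K\le2D\Psi/c$. On the diagonal this says $D^2\le2D\psi(0)/c$, which bounds $D$.
\end{proof}

\noindent\textbf{The distance between two tokens.}
Let $\xi=x_1-x_2$, so that $\|\xi\|^2=2(1-q)$. By~\eqref{eq:sym},
\[
\dot\xi=-\tilde\nu\xi+F(x_1)-F(x_2),\qquad\tilde\nu=\ip{x_1}{F(x_1)}+v(1-\kappa)\|m\|^2 .
\]
Thus $\log\|\xi\|$ is Lipschitz with constant $B_0=1+v+\sqrt{f'(1)}$. Let $Q(t,s)=\ip{x_1(t)}{x_2(s)}\in[0,1]$. By symmetry, the Gram kernels of $\xi$ and of $F(x_1)-F(x_2)$ are $2(C-Q)$ and $2(f(C)-f(Q))$. So the Gram kernel $K$ of $\zeta=e^{\int_0^t\tilde\nu}\xi$ satisfies
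\[
\partial_t\partial_sK=\cV K,\qquad\cV=\int_0^1f'\big(Q+z(C-Q)\big)\,dz\ge0 .
\]
The range of $F$ is orthogonal to the leaves, so $K(t,0)=K(0,s)=\|\xi(0)\|^2>0$. The Volterra equation then shows that $K$ is positive and nondecreasing in each variable, at all times.

Fix $\eta>0$ and take $\epsilon,B$ from Lemma~\ref{lem:growth}. We choose $T_0$, then $L$, then $\delta$, and put $T=T_0+L$. Suppose $\|\xi(t)\|\le\delta$. On $[t,t+T]$ the quantities $\|\xi\|$, $\|m-x_1\|$ and $\kappa$ are $O_T(\delta)$. So is the tangential part of the attention term, and hence $x_1$ stays within $O_T(\delta)$ of a free orbit.

If $T_0$ is large and $\delta$ is small, Proposition~\ref{prop:single} shows that $\cV$ is within $\epsilon$ of $f'(C_*)$ on $[t+T_0,t+T]^2$. It also shows that $|\tilde\nu-\lambda_*-v|\le\eta$ on $[t+T_0,t+T]$. Apply Lemma~\ref{lem:growth} on this window, and use the Lipschitz bound on $[t,t+T_0]$. If $L$ is large compared with $T_0$ and $B$, we obtain
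\begin{equation}\label{eq:multiplier}
\|\xi(t)\|\le\delta\qquad\Longrightarrow\qquad\Big|\frac1T\log\frac{\|\xi(t+T)\|}{\|\xi(t)\|}-(\mu-v)\Big|\le3\eta .
\end{equation}
Neither $T$ nor $\delta$ depends on $n$ or $q_0$.

Take $\eta=|\mu-v|/6$. If $\mu<v$ and $\|\xi(0)\|\le\delta$, iterating~\eqref{eq:multiplier} shows that $\xi\to0$. We may then use~\eqref{eq:multiplier} with arbitrarily small $\eta$, which gives the exact rate. Moreover, on every late window of fixed length $x_1$ is within $o(1)$ of a free orbit, so $C(t+\tau,t)\to C_*(\tau)$. This proves (a).

If $\mu>v$, then $\|\xi\|$ grows by a fixed factor over every window of length $T$ that starts at or below $\delta$. Hence $\liminf_{t\to\infty}\|\xi(t)\|\ge\delta e^{-2B_0T}$, which proves (b). \hfill\qed

\begin{remark}\label{rem:global}
A weak enough layer lets every long equiangular prompt collapse, for any activation. Since $\ip m{\bar F}\ge0$, restoring $k$ gives $\frac d{dt}\log(\|\xi\|/\|m\|)\le k\sqrt{f'(1)}-v(1-e^\beta/n)$. This is negative for large $n$ when $k\sqrt{f'(1)}<v$.
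\end{remark}

\section{Proof of Theorem~\ref{thm:steer}.}

By Lemma~\ref{lem:limit}(ii) it suffices to work in $\cH$, with bounds that hold for every pattern. Put
\[
N^2=b^2+k^2+h^2,\qquad G(x)=\frac{bWx+kF(x)+hx_0}N,\qquad\Gamma(c)=\frac{b^2c+k^2f(c)+h^2}{N^2}.
\]
Then $\ip{G(x)}{G(y)}=\Gamma(\ip xy)$ and $\Pi_{j+1}G(x)=G(\Pi_jx)$. The function $\Gamma(c)-c$ is convex on $[0,1]$ and vanishes at $1$. Its slope there is $(k^2(f'(1)-1)-h^2)/N^2$, whose sign does not involve $b$. For a single particle, this sign is the familiar criterion separating order from chaos~\citep{poole,fyodorov}. We show that it governs the interacting system for every pattern.

\medskip\noindent\textbf{Consensus for a large bias.}
In case (a), $\Gamma(c)-c$ is nonincreasing, analytic on $[0,1)$ and positive at $0$. It is therefore positive on $[0,1)$. Let $z_0=0$ and $z_{j+1}=G(z_j)$. By induction $\Pi_jz_{j+1}=z_j$, and $\|z_{j+1}\|^2=\Gamma(\|z_j\|^2)$ increases to $1$. So $z_j$ converges to a unit vector $z=G(z)$, and $\ip z{x_0}=h/N$.

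Let $c_i=\ip{x_i}z$, so that $c_i(0)=0$. Let $\nu_i$ be the normal component of the field at $x_i$. By orthogonality $|\nu_i|\le v+N$. Pairing~\eqref{RFSA} with $z=G(z)$ gives
\[
\dot c_i=\Big(v+\frac{b^2}N\Big)\sum_j\pi_{ij}c_j+\frac{k^2f(c_i)+h^2}N-\nu_ic_i .
\]
Let $c=\min_ic_i$. Since $\Gamma(0)>0$, we have $\dot c>0$ almost everywhere that $c$ is near zero, so $c\ge0$ at all times. Then, for almost every $t$,
\[
\dot c\ge N\big(\Gamma(c)-c\big).
\]
Hence $c\to1$, at a rate that does not depend on the pattern, the prompt or $n$.

\medskip\noindent\textbf{No resting consensus for a small bias.}
In case (b) there are $\bar c\in(0,1)$ and $\delta>0$ with $\Gamma(\bar c)=\bar c-2\delta$. Suppose a unit vector $x$ satisfies $\|x\pm G(x)\|\le\delta$ for one choice of sign. Then
\[
\|\Pi_{j+1}x\|^2\le\Gamma(\|\Pi_jx\|^2)+2\delta .
\]
By induction $\|\Pi_jx\|^2\le\bar c$ for all $j$, which contradicts $\|x\|=1$. So $\|\P_xG(x)\|\ge\delta/\sqrt2$ for every unit vector $x$.

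If all tokens stay within $\epsilon$ of one point during $[t,t+1]$, then, with $x=x_1(t)$,
\[
x_1(t+1)-x_1(t)=N\,\P_xG(x)+O(\epsilon).
\]
The left side has norm at most $2\epsilon$, so this is impossible for small $\epsilon$. \hfill\qed

\section{Relation to Earlier Experiments and Empirical Findings}

\paragraph{Random Gaussian attention.} The second experiment of~\citep{mau} takes $V=bW$ and $k=0$, and replaces our bias by a field of amplitude $h$ that points toward $x_0$ outside a target cap. The tree space gives the exact threshold for this experiment in high dimension. With $s_i=\ip{x_i}{x_0}$, their field is the bias $hx_0$ multiplied by a gain, which equals $(1-s_i^2)^{-1/2}$ outside the cap. Lemma~\ref{lem:limit} extends to bounded measurable gains by adding them to the net. In $\cH$ the range of $W$ is orthogonal to $x_0$, so outside the cap
\[
\dot s_i\ge\sqrt{1-s_i^2}\,\big(h-b|s_i|\big).
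\]
Thus $s_i\ge0$ and the gain stays bounded. For $h\ge b$ every token enters the cap and remains there. For $h<b$ the tokens cannot all stay in a small cap for a unit of time, because the attention drift at $x_0$ has norm $b$. Since the Gaussian matrix satisfies $\|W\|_{\op}\to2$, the threshold is $\frac12\|V\|_{\op}$, half of the worst-case value.

\paragraph{Pretrained models.} The measurements in~\citep{mau} compare the largest amplitude of the layer with the sum of the operator norms of the heads. For random weights, Theorem~\ref{thm:main} and Remark~\ref{rem:heads} show that a different comparison already guarantees separation. It sets $\gamma$ times the typical amplitude against the top eigenvalue of the symmetric part of the summed value matrices. Our theorems do not cover trained feed-forward weights, and we have not run experiments.

\section{Conclusion}
A random gated layer with shared weights keeps long random prompts almost orthogonal once its amplitude exceeds $\|V\|_{\op}/\gamma$, whatever the bounded attention matrices are. For nearly homogeneous kernels this constant is optimal, and for $V=vI$ the amplitude $v/\mu$ is the exact point beyond which no equiangular prompt collapses.

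Three questions remain open. First, we prove sharpness only for nearly homogeneous kernels, although Lemma~\ref{lem:damping} holds for all centered ones. Second, for the bilinear layer with $v/\sqrt2\le k<\sqrt{3/2}\,v$, we show that long random prompts become correlated but not that they collapse completely (see Remark~\ref{rem:global}). Third, our limits take $d\to\infty$ before $t\to\infty$, and we do not know up to what depth they describe a network of fixed dimension.

\end{document}
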